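# The Exact Limit of Robust Dynamic Watermarking Tests against Causal Sensor Attacks on Gaussian Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Watermarking adds a private random excitation to the control input and checks that the reported measurements respond to it. For linear time-varying (LTV) systems, the existing guarantees cover only generalized replay attacks. This paper treats every attack that is a causal function of the true measurements and of private randomness. The attacker may also learn each watermark sample after a delay. The plant is partially observed, has bounded coefficients and uniformly nondegenerate Gaussian noise, and is run by an exponentially stabilizing observer-based controller.

An asymptotic test is called robust if its verdict ignores zero-power changes of the innovation. The best bound on the attack power that a robust test can guarantee is computed exactly. It is infinite unless the open loop is uniformly exponentially stable. For a stable open loop it is four times the output power of the innovation components that the watermark fails to reach. This gives a necessary and sufficient condition for detecting every attack of nonzero power, which can hold with one watermarked input and any number of sensors. For generalized replay attacks, the proposed tests need no open-loop stability and a weaker visibility condition than before. A finite-window test is shown to have the optimal order of sensitivity when the watermark reaches all output directions uniformly.

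## I. Introduction

A feedback controller that receives its measurements over a network can be misled by anyone who rewrites them. Dynamic Watermarking counters this with a secret excitation whose effect honest measurements must contain. Porter et al. [1], [2] developed the method for LTV systems, which describe vehicles that turn and change speed. The main theorem of [2] states that two tests expose every generalized replay attack of nonzero power, provided that the watermark has a nonzero average effect on the output after some fixed delay.

That theorem leaves open what an attacker can do outside the replay model. This paper removes the restriction on the form of the attack, and determines how much attack power the best robust test must let through.

### A. Attack Models

A *generalized replay attack* multiplies the true measurement by one constant and adds an independently simulated signal. A *causal attack* may apply any randomized, nonlinear, time-varying rule to the measurements seen so far. It may treat sensors differently, estimate the watermark, or wait for times at which the watermark is weak. In both models the actuators are honest.

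### B. Attack Detection Algorithms

Mo and Sinopoli [3] introduced watermarking against replay. The closest guarantees against arbitrary attacks are those of Satchidanandan and Kumar [4]. They show that an undetected attack adds zero power to the innovations for several linear time-invariant (LTI) classes, including single-input single-output plants and fully observed plants with a full-rank input matrix. See [5] for partially observed multivariable LTI plants. Hespanhol et al. [6] treat general LTI plants under generalized replay attacks, and [7] gives finite-sample tests for LTI plants with bounded noise. The LTV results [1], [2] keep the attack model of [6].

Several ideas used below come from earlier work.

- The proofs in [4] exploit the orthogonality of the attack to the attacker's estimation error. Lemma A.3 is a version of that principle for all lags.
- Reversing the sign of the innovation is the optimal linear attack of Guo et al. [8] on remote estimation.
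- Hiding an attack in unstable modes goes back to [9].
- The stability argument in Appendix D follows the method of Datko [10].

### C. Contributions

This paper makes three contributions, all for Gaussian systems satisfying Assumption III.1.

First, it gives an exact formula for the attack power that survives the best robust test, with matching tests and attacks (Theorem IV.3). No rank or visibility condition is assumed. The formula identifies exactly which systems a robust test can secure against all causal attacks. The main tool is a scalar statistic, the energy of the likelihood score with respect to recent inputs.

Second, it shows that two of the proposed tests detect generalized replay attacks of nonzero power almost surely, even on unstable plants, under a weaker visibility condition than that of [2] (Theorem IV.5).

Third, it gives a finite-window test against all causal attacks, with explicit constants (Theorem V.1). When the watermark reaches all output directions uniformly, no detector has a better order of sensitivity (Theorem V.2).

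Section II fixes notation and Section III describes the model. Sections IV and V present the asymptotic and the statistical tests. Section VI works out an example. The proofs are in the appendix.

## II. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For square matrices $X_n$, put $X_{(n,m)}=X_n\cdots X_m$ and $X_{(n,n+1)}=I$. The sequence $X_n$ is *stable* if $\|X_{(n-1,m)}\|\le c\theta^{n-m}$ for all $n\ge m$, for some $c$ and some $\theta<1$. Constants named $c$ may change from line to line.

The *power* of a vector sequence is
$$\operatorname{pow}(a)=\limsup_{i\to\infty}\frac1i\sum_{n<i}\|a_n\|^2 .$$
Its square root satisfies the triangle inequality.

A *stable filter* is a deterministic map $(Ja)_n=\sum_{m\le n}J_{n,m}a_m$ with $\|J_{n,m}\|\le c\theta^{n-m}$ for some $\theta<1$. Sums and compositions of stable filters are stable filters, and $\operatorname{pow}(Ja)\le c^2(1-\theta)^{-2}\operatorname{pow}(a)$. A bounded matrix sequence is regarded as a memoryless stable filter.

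## III. LTV System and Attack Model

The plant, controller and observer are those of [2]:
$$
\begin{aligned}
x_{n+1}&=A_nx_n+B_nu_n+w_n, & u_n&=K_n\hat x_n+e_n,\\
\hat x_{n+1}&=\underline A_n\hat x_n+B_nu_n-L_ny_n, & y_n&=C_nx_n+z_n+v_n .
\end{aligned}\tag{1}
$$
Here $x_n\in\mathbb R^p$, $u_n\in\mathbb R^q$, $y_n\in\mathbb R^r$ and $x_0=\hat x_0=0$. Write $\underline A_n=A_n+L_nC_n$ and $\bar A_n=A_n+B_nK_n$. The noises $w_n\sim\mathcal N(0,\Sigma_{w,n})$ and $z_n\sim\mathcal N(0,\Sigma_{z,n})$ and the watermark samples $e_n\sim\mathcal N(0,\Sigma_e)$ are all independent. The attack is $v$.

**Assumption III.1.** The sequences $A_n,B_n,C_n,K_n,L_n$ are bounded, and $\bar A_n$ and $\underline A_n$ are stable. The eigenvalues of $\Sigma_e$, $\Sigma_{w,n}$ and $\Sigma_{z,n}$ lie in a fixed compact subset of $(0,\infty)$.

Stability is weaker than the one-step contraction required in [2]. The bound on $K_n$ and the uniform lower bound on the covariances are additional, since [2] asks only for full rank.

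Fix a *secrecy time* $h\in\{1,2,\dots,\infty\}$. The usual model, in which the watermark never leaks, is $h=\infty$.

**Definition III.2.** An attack is *causal* if each $v_n$ is a measurable function of

- a private random element $\vartheta$ independent of $(w,z,e)$;
- the true measurements $C_kx_k+z_k$ for $k\le n$;
- the watermark samples $e_m$ for $m<n-h$.

No moment condition is imposed. The attacker knows the model, but has no further sensor on the plant.

**Definition III.3.** A *generalized replay attack* has the form $v_n=\alpha(C_nx_n+z_n)+\phi_n$. Here $\alpha\in\mathbb R$, and $\phi$ is the sum of a stable filter of a private i.i.d. standard Gaussian sequence and a private sequence of zero power.

This contains the model of [2], where $\phi_n=C_n\xi_n+\zeta_n$ and $\xi_{n+1}=\bar A_n\xi_n+\omega_n$, with independent centered Gaussian $\omega_n,\zeta_n$ of bounded covariance. It also contains the playback of an independent unattacked run.

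A superscript $0$ marks a signal of the unattacked system driven by the same $(w,z,e)$. Let
$$\mathcal G_n=\sigma\big(\vartheta;\ y^0_k,\ k\le n;\ u^0_m,\ m<n-h\big).$$
The difference $C_nx_n+z_n-y_n^0$ is a linear function of $v_0,\dots,v_{n-1}$. Given $y^0_0,\dots,y^0_n$, the sequences $(e_m)_{m<n-h}$ and $(u^0_m)_{m<n-h}$ determine each other. By induction, an attack is causal if and only if it is adapted to $(\mathcal G_n)$.

The detector runs a Kalman filter beside the controller, which is left unchanged. With $P_0=0$ and $\tilde x_0=0$, set
$$
\begin{gathered}
R_n=C_nP_nC_n^\top+\Sigma_{z,n},\qquad G_n=A_nP_nC_n^\top R_n^{-1},\qquad F_n=A_n-G_nC_n,\\
P_{n+1}=F_nP_nF_n^\top+G_n\Sigma_{z,n}G_n^\top+\Sigma_{w,n},\\
\tilde x_{n+1}=F_n\tilde x_n+B_nu_n+G_ny_n,\qquad \nu_n=R_n^{-1/2}(y_n-C_n\tilde x_n).
\end{gathered}
$$
The sequence $F_n$ is stable (Lemma A.1). The error $x-\tilde x$ does not depend on the input. Hence the unattacked innovations $\nu^0_n$ are i.i.d. $\mathcal N(0,I_r)$ [11] and independent of $e$. The pairs $(e,y)$ and $(e,\nu)$ determine each other.

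The *distortion* is $d=\nu-\nu^0$. Subtracting the attacked and unattacked error recursions gives
$$d_n=R_n^{-1/2}(v_n-C_n\chi_n),\qquad \chi_{n+1}=F_n\chi_n+G_nv_n,\qquad\chi_0=0. \tag{2}$$
Solving for $v$ gives $v=Hd$, where
$$H_{n,n}=R_n^{1/2},\qquad H_{n,m}=C_nA_{(n-1,m+1)}G_mR_m^{1/2}\quad(m<n).$$
Thus causal attacks correspond one-to-one to adapted distortions. The map $H^{-1}$ is always a stable filter, and $H$ is one when $A_n$ is stable.

The residual $\rho_n=C_n\hat x_n-y_n$ used in [2] is a stable filter of $\nu$. Indeed, with $\psi=\hat x-\tilde x$,
$$
\begin{gathered}
\rho_n=C_n\psi_n-R_n^{1/2}\nu_n,\qquad \psi_{n+1}=\underline A_n\psi_n-(L_n+G_n)R_n^{1/2}\nu_n,\\
\hat x_{n+1}=\bar A_n\hat x_n+B_ne_n+L_n\rho_n .
\end{gathered}\tag{3}
$$
These equations also show that $u$ is a stable filter of $(e,\nu)$, and that $u-u^0$ is a stable filter of $d$.

## IV. Asymptotic Tests

This section reviews the tests of [2], then introduces the proposed tests and states their guarantees.

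### A. Previous Asymptotic Tests

Let $V_n=\mathbb E[\rho^0_n\rho_n^{0\top}]^{-1/2}$. Porter et al. [2] assume that
$$\lim_{i\to\infty}\frac1i\sum_{\kappa\le n<i}C_n\bar A_{(n-1,n-\kappa+1)}B_{n-\kappa}\ne0 \tag{4}$$
for some $\kappa$. With the least such $\kappa$, they test whether, in probability,
$$\frac1i\sum_{\kappa\le n<i}V_n\rho_ne_{n-\kappa}^\top\to0,\qquad \frac1i\sum_{n<i}V_n\rho_n\rho_n^\top V_n^\top\to I_r. \tag{5}$$
Their theorem asserts that no replay attack of nonzero power satisfies (5). As stated, it needs a further hypothesis, because the weights $V_n$ can cause a cancellation that (4) does not exclude.

**Example IV.1.** Take a scalar system with $A_n=K_n=L_n=0$ and $C_n=\Sigma_e=1$. Let $B_n$ alternate between $2$ and $-1$, and let $\Sigma_{w,n-1}=\Sigma_{z,n}=2B_{n-1}^2$. Then (4) holds with $\kappa=1$, and $V_n=1/(2|B_{n-1}|)$.

Attack with $\alpha=-1$, giving both $\omega_{n-1}$ and $\zeta_n$ the variance $\frac32B_{n-1}^2$. For $n\ge1$,
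$$V_n\rho_n=\tfrac12\operatorname{sign}(B_{n-1})\,e_{n-1}-V_n(\omega_{n-1}+\zeta_n).$$
These variables are i.i.d. standard Gaussian, and their correlation with $e_{n-1}$ alternates between $\frac12$ and $-\frac12$. So (5) holds, although $\operatorname{pow}(v)=20$.

The proofs below do not rely on the theorems of [1] or [2].

### B. Proposed Asymptotic Tests

Put $M_{n,n}=0$, $N_{n,n}=I_q$, and for $m<n$,
$$M_{n,m}=R_n^{-1/2}C_nF_{(n-1,m+1)}B_m,\qquad N_{n,m}=-K_n\underline A_{(n-1,m+1)}B_m .$$
Both $M$ and $N$ are stable filters. The filter and controller equations read
$$\nu=H^{-1}y-Mu,\qquad e=Nu+N'y, \tag{6}$$
where $N'$ is linear and strictly causal. For $m<n$ define the *score*
$$f_{m,n}=\sum_{k=m}^n\big(M_{k,m}^\top\nu_k-N_{k,m}^\top\Sigma_e^{-1}e_k\big).$$
By (6), this is the gradient in $u_m$ of the attack-free log density of $(y_k,u_k)_{k\le n}$. The detector can compute it from its own data.

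Let $\mathcal I_n=\{m:\max(0,n-h)\le m<n\}$ index the watermark samples that are still secret at time $n$. Define
$$s_n=\sum_{m\in\mathcal I_n}2^{m-n}\|f_{m,n}\|^2,\qquad W_n=\sum_{m\in\mathcal I_n}2^{m-n}M_{n,m}M_{n,m}^\top .$$
Without attack, the mean of $s_n$ is
$$\mu_n=\sum_{m\in\mathcal I_n}2^{m-n}\sum_{k=m}^n\big(\|M_{k,m}\|_F^2+\|\Sigma_e^{-1/2}N_{k,m}\|_F^2\big).$$

The matrix $W_n$ is a discounted output reachability Gramian. It measures how strongly the secret inputs act on each direction of the innovation. Let $\Pi_n^\varepsilon$ be the orthogonal projector onto the span of the eigenvectors of $W_n$ with eigenvalue at most $\varepsilon$. For a stable filter $J$, put
$$\Delta_\varepsilon(J)=\limsup_{i\to\infty}\frac1i\sum_{m\le n<i}\|J_{n,m}\Pi_m^\varepsilon\|_F^2,\qquad \Delta(J)=\lim_{\varepsilon\downarrow0}\Delta_\varepsilon(J).$$
The limit exists by monotonicity. In particular, $\Delta(I)$ is the average number of directions that the watermark fails to reach. It vanishes exactly when the upper density of $\{n:\lambda_{\min}(W_n)\le\varepsilon\}$ tends to zero with $\varepsilon$.

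The proposed tests are the following pathwise limits:
$$\frac1i\sum_{n<i}(s_n-\mu_n)\to0, \tag{T1}$$
$$\frac1i\sum_{n<i}\|\nu_n\|^2\to r, \tag{T2}$$
$$\frac1i\sum_{n<i}\Big(\|(J\Pi^{1/j}\nu)_n\|^2-\sum_{m\le n}\|J_{n,m}\Pi_m^{1/j}\|_F^2\Big)\to0\quad\text{for }j=1,2,\dots \tag{T3}$$
Test (T3) is needed only when $\Delta(I)>0$. Optimality is measured within the following class.

**Definition IV.2.** A *robust test* is a measurable set of sequences $(e,\nu)$ with two properties:

1. It contains $(e,\nu^0)$ almost surely.
2. If it contains $(e,\nu)$ and $\operatorname{pow}(\nu'-\nu)=0$, then it contains $(e,\nu')$.

Data in the set are said to *pass*. The *undetectable power* $\mathcal P^*$ is the infimum of all $\mathcal P\in[0,\infty]$ for which some robust test gives this guarantee: under every causal attack, almost surely, the data fail the test or $\operatorname{pow}(v)\le\mathcal P$.

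Tests on time averages of second moments are the standard examples. By (3) and the Cauchy–Schwarz inequality, the pathwise form of (5), together with the almost sure condition $\operatorname{pow}(e)<\infty$, is a robust test.

**Theorem IV.3 (main result).** *Under Assumption III.1, for every secrecy time $h$,*
$$\mathcal P^*=\begin{cases}4\Delta(H)&\text{if }A_n\text{ is stable},\\ \infty&\text{otherwise.}\end{cases}$$
*In the stable case, the tests (T1)–(T3) with $J=H$ attain this value.*

*Moreover, $\mathcal P^*=0$ if and only if $A_n$ is stable and $\Delta(I)=0$. In that case, under every causal attack, almost surely, (T1) and (T2) both hold if and only if $\operatorname{pow}(v)=0$.*

The proof uses the next theorem, which does not need a stable open loop. Taking $J=I$ gives the exact undetectable power of the distortion, the quantity studied in [4]. Taking $J$ from (3) gives that of the change $u-u^0$ in the control input.

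**Theorem IV.4.** *Let Assumption III.1 hold and let $J$ be a stable filter.*

*(a) Conditions (T1)–(T2) form a robust test, and so do (T1)–(T3).*

*(b) Under every causal attack, the following implications hold almost surely:*

- *(T1) implies $\frac1i\sum_{n<i}d_n^\top W_nd_n\to0$;*
- *(T1) and (T3) imply $\operatorname{pow}(Jd)\le4\Delta(J)$;*
- *(T1) and (T2) imply $\operatorname{pow}(d)\le4\Delta(I)$.*

*(c) There is a linear causal attack that passes each robust test almost surely and has $\operatorname{pow}(Jd)=4\Delta(J)$ almost surely.*

For replay attacks, neither a stable open loop nor $\Delta(I)=0$ is required.

**Theorem IV.5.** *Let Assumption III.1 hold, and suppose that for some finite $\kappa\le h$,*
$$\limsup_{i\to\infty}\frac1i\sum_{\kappa\le n<i}\big\|C_n\bar A_{(n-1,n-\kappa+1)}B_{n-\kappa}\big\|>0. \tag{7}$$
*Then under every generalized replay attack, almost surely, (T1) and (T2) both hold if and only if $\operatorname{pow}(v)=0$.*

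Condition (4) implies (7). Condition (7) allows the matrices to cancel and requires no limit to exist. With $h=\infty$, the detector does not need to know $\kappa$. In particular, the attack of Example IV.1 is detected.

## V. Statistical Tests

This section turns (T1) into a test on a finite window.

### A. Previous Statistical Test

The windowed test of [2] thresholds a Wishart negative log likelihood built from residuals and delayed watermark samples. Its ability to detect replay is demonstrated by simulation and experiment. No finite-window bound on the probability of missing an attack is given there.

### B. Proposed Statistical Test

Fix a window $\{n_0,\dots,n_0+\ell\}$ with $\ell\ge1$, and a number $t>0$. Define
$$\sigma=\sum_{k\ge0}\sup_m\big(\|M_{m+k,m}\|+\|\Sigma_e^{-1/2}N_{m+k,m}\|\big)<\infty,$$
$$\mathcal L=\sum_{n=n_0}^{n_0+\ell}(s_n-\mu_n),\qquad \tau=2\sigma^2\Big(\sqrt{q(\ell+1)t}+t\Big).$$
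An alarm is raised when $\mathcal L>\tau$.

**Theorem V.1.** *Let Assumption III.1 hold. Without attack, $\mathbb P(\mathcal L>\tau)\le e^{-t}$. Under every causal attack, with probability at least $1-2e^{-t}$,*
$$\sum_{n=n_0+1}^{n_0+\ell}d_n^\top W_nd_n\le6\mathcal L+12\tau. \tag{8}$$
*Hence the probability that this sum exceeds $18\tau$ and no alarm is raised is at most $2e^{-t}$.*

The bound holds whatever the attacker did before the window. If $W_n\succeq\lambda I$ on the window with $\lambda>0$, it limits the undetected energy $\sum\|d_n\|^2$ to $18\tau/\lambda$. For fixed $\sigma$, $q$ and $\lambda$, this is of order $\sqrt{\ell t}+t$. No detector, robust or not, improves that order.

**Theorem V.2.** *Let Assumption III.1 hold. There is a causal attack whose distortion is supported on $\{n_0+1,\dots,n_0+\ell\}$ and has energy $\max(\sqrt{\ell t},\,t/2)$, such that every detector based on $(e,y)$ with false alarm probability at most $e^{-t}$ detects it with probability at most $e^{-t/4}$.*

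## VI. Example

This section shows that one input can protect many sensors. Let $q=1$ and $r=p$, and let $S$ be the lower shift matrix. Take $A_n=\gamma_nS$, where the gains $\gamma_n$ vary arbitrarily in a compact subset of $(0,1)$. Let $B_n$ be the first basis vector, and let
$$C_n=\Sigma_{w,n}=\Sigma_{z,n}=I_p,\qquad \Sigma_e=1,\qquad K_n=0,\qquad L_n=0.$$

By induction, $P_n$ and $R_n$ are diagonal, and $F_n=\gamma_nSR_n^{-1}$. For $1\le k\le p$, the vector $M_{n,n-k}$ is therefore a multiple of the $k$th basis vector, with a coefficient bounded away from zero. It vanishes for $k>p$. Hence $\Delta(I)=\max(p-h,0)$.

By Theorem IV.3, $\mathcal P^*=0$ if and only if $h\ge p$. A single scalar watermark thus secures all $p$ sensors against every causal attack exactly when it stays secret for $p$ steps.

For $p=2$ and $h=1$, the unreached direction is the second coordinate. The matrix $G_nR_n^{1/2}$ annihilates it, and $(R_n)_{22}=2+\gamma_{n-1}^2/2$ for $n\ge2$. Therefore
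$$\mathcal P^*=8+2\operatorname{pow}(\gamma).$$

The earlier tests do not secure the system with $p=2$ even when $h=\infty$. Here $\kappa=1$. Replace the second measurement by fresh $\mathcal N(0,2)$ noise. The second residual keeps its variance $2+\gamma_{n-1}^2$, and it stays independent of the first residual and of $e_{n-1}$. So (5) holds. The attack has positive power, so it almost surely fails (T1) or (T2).

## VII. Conclusion

For Gaussian LTV systems satisfying Assumption III.1, this paper computes the exact attack power that robust watermarking tests must tolerate from a causal attacker. Only two things make it positive: an open loop that is not uniformly exponentially stable, and innovation directions that the secret part of the watermark persistently fails to reach. When both are absent, two scalar tests detect every causal attack of nonzero power.

The exact value is established among robust tests. A test that reacts to zero-power changes may do better, for example when $W_n$ tends to zero slowly, and the optimum over such tests is not determined here. Attackers with additional sensors and non-Gaussian noise are also outside the results.

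## Appendix

### A. Preliminary Lemmas

If $X\sim\mathcal N(0,\Gamma)$, then diagonalizing $\Gamma$ in [12, Lemma 1] gives
$$
\begin{aligned}
\mathbb P\big(\|X\|^2-\operatorname{tr}\Gamma>2\|\Gamma\|_F\sqrt t+2\|\Gamma\|t\big)&\le e^{-t},\\
\mathbb P\big(\|X\|^2-\operatorname{tr}\Gamma<-2\|\Gamma\|_F\sqrt t\big)&\le e^{-t}.
\end{aligned}\tag{9}
$$

**Lemma A.1.** *The sequences $P_n,R_n,R_n^{-1},G_n$ are bounded, and $F_n$ is stable.*

*Proof.* This is the standard Lyapunov argument. By optimality of the Kalman filter, $P_n$ is at most the error covariance of the observer in (1) without attack. That covariance is bounded because $\underline A_n$ is stable. The bounds on $R_n$, $R_n^{-1}$ and $G_n$ follow from Assumption III.1.

Choose $0<c_1<c_2$ with $\Sigma_{w,n}\succeq c_1I$ and $P_n\preceq c_2I$. Then
$$F_nP_nF_n^\top\preceq P_{n+1}-c_1I\preceq(1-c_1/c_2)P_{n+1}.$$
For $m\ge1$ we have $P_m\succeq c_1I$, so iteration gives
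$$\|F_{(n-1,m)}\|^2\le(c_2/c_1)(1-c_1/c_2)^{n-m}.$$
The case $m=0$ adds one bounded factor. ∎

**Lemma A.2.** *If $a$ is a stable filter of an i.i.d. centered Gaussian sequence, then almost surely*
$$\frac1i\sum_{n<i}\big(\|a_n\|^2-\mathbb E\|a_n\|^2\big)\to0 .$$

*Proof.* The covariance of $(a_0,\dots,a_{i-1})$ has spectral norm $O(1)$ and Frobenius norm $O(\sqrt i)$. Apply (9) with $t=2\log i$, then the Borel–Cantelli lemma. ∎

**Lemma A.3.** *For $m\in\mathcal I_n$, the score $f^0_{m,n}$ is uncorrelated with $y^0_k$ for $k\le n$, and with $u^0_k$ for $k<n-h$.*

*Proof.* Let $X=(y^0_k,u^0_k)_{k\le n}$ and $Y=(\nu^0_k,e_k)_{k\le n}$. By (6), $Y=\Lambda X$, where $\Lambda$ is block triangular with invertible diagonal blocks. The covariance $\Sigma_Y$ of $Y$ is block diagonal with blocks $I_r$ and $\Sigma_e$.

Let $E$ be the coordinate matrix with $E^\top X=u^0_m$. The blocks of $\Lambda E$ are $-M_{k,m}$ and $N_{k,m}$ for $k\ge m$, and zero for $k<m$. So $f^0_{m,n}=-(\Lambda E)^\top\Sigma_Y^{-1}Y$, and
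$$\mathbb E[Xf_{m,n}^{0\top}]=-\Lambda^{-1}\Sigma_Y\Sigma_Y^{-1}\Lambda E=-E .$$
Thus the score is uncorrelated with every block of $X$ other than $u_m^0$. Since $m\ge n-h$, the claim follows. ∎

Now fix a window and put $n_1=n_0+\ell$. Stack the vectors $2^{(m-n)/2}f^0_{m,n}$, for $n_0\le n\le n_1$ and $m\in\mathcal I_n$, into one Gaussian vector $\mathbf f$ with covariance $\Gamma$.

For a fixed lag $j$, the map from the standard Gaussian sequence $(\nu^0,\Sigma_e^{-1/2}e)$ to $(f^0_{m,m+j})_m$ is a sum of shifted block diagonal maps. Its operator norm on square-summable sequences is therefore at most $\sigma$. Since $\sum_{j\ge1}2^{-j}=1$,
$$\|\Gamma\|\le\sigma^2,\qquad \operatorname{tr}\Gamma=\sum_{n=n_0}^{n_1}\mu_n\le q(\ell+1)\sigma^2,\qquad \|\Gamma\|_F\le\sigma^2\sqrt{q(\ell+1)}. \tag{10}$$

The scores at different times are dependent, and later observations reveal information about earlier scores. The next lemma shows that the attacker still cannot align its perturbation with them.

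**Lemma A.4.** *Let $\mathbf b$ be a random vector indexed like $\mathbf f$, whose $(m,n)$ block is $\mathcal G_n$-measurable. For every real $\lambda$,*
$$\mathbb E\exp\big(\lambda\,\mathbf b^\top\mathbf f-\tfrac12\lambda^2\,\mathbf b^\top\Gamma\mathbf b\big)=1 .$$

*Proof.* At time $k$ the filtration reveals $y^0_k$ and, if $k>h$, also $u^0_{k-h-1}$. Gram–Schmidt orthogonalization of these vectors gives independent standard Gaussian vectors $\iota_k$ with $\mathcal G_k=\sigma(\vartheta,\iota_0,\dots,\iota_k)$. Gaussian regression gives
$$\mathbf f=\sum_{k\le n_1}\Theta_k\iota_k+\mathbf g,\qquad \Gamma=\sum_{k\le n_1}\Theta_k\Theta_k^\top+\Gamma',$$
where the $\Theta_k$ are deterministic and $\mathbf g\sim\mathcal N(0,\Gamma')$ is independent of $\mathcal G_{n_1}$.

By Lemma A.3, the $(m,n)$ block of $\Theta_k$ vanishes when $n\ge k$. Hence $\Theta_0=0$, and $\Theta_k^\top\mathbf b$ is $\mathcal G_{k-1}$-measurable for $k\ge1$. The exponential in the statement equals
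$$e^{\lambda\mathbf b^\top\mathbf g-\lambda^2\mathbf b^\top\Gamma'\mathbf b/2}\prod_{k=1}^{n_1}e^{\lambda(\Theta_k^\top\mathbf b)^\top\iota_k-\lambda^2\|\Theta_k^\top\mathbf b\|^2/2}.$$
Integrate out $\mathbf g$, then $\iota_{n_1},\dots,\iota_1$ in that order. Each factor has conditional mean one. All factors are nonnegative, so no integrability condition on $\mathbf b$ is needed. ∎

### B. Proofs of the Finite-Window Results

*Proof of Theorem V.1.* Without attack, $\mathcal L=\|\mathbf f\|^2-\operatorname{tr}\Gamma$. The false alarm bound follows from (9) and (10).

Under attack, $f_{m,n}=f^0_{m,n}+b_{m,n}$, where
$$b_{m,n}=\sum_{k=m+1}^nM_{k,m}^\top d_k$$
is $\mathcal G_n$-measurable. Stack the vectors $2^{(m-n)/2}b_{m,n}$ into $\mathbf b$. Then
$$\mathcal L=\big(\|\mathbf f\|^2-\operatorname{tr}\Gamma\big)+2\,\mathbf b^\top\mathbf f+\|\mathbf b\|^2 .$$

Apply Lemma A.4 with $\lambda=-1/(2\sigma^2)$, and use $\Gamma\preceq\sigma^2I$ and Markov's inequality. With probability at least $1-e^{-t}$,
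$$2\,\mathbf b^\top\mathbf f\ge-\tfrac12\|\mathbf b\|^2-4\sigma^2t .$$
Combine this with the lower tail in (9). With probability at least $1-2e^{-t}$,
$$\mathcal L\ge\tfrac12\|\mathbf b\|^2-2\sigma^2\sqrt{q(\ell+1)t}-4\sigma^2t\ge\tfrac12\|\mathbf b\|^2-2\tau. \tag{11}$$

It remains to recover $d$ from $\mathbf b$. For $m\in\mathcal I_n$,
$$M_{n,m}^\top d_n=b_{m,n}-b_{m,n-1}.$$
Here either $m=n-1$ and the last term is zero, or $m\in\mathcal I_{n-1}$. Writing $\beta_n=\sum_{m\in\mathcal I_n}2^{m-n}\|b_{m,n}\|^2$, we obtain
$$d_n^\top W_nd_n=\sum_{m\in\mathcal I_n}2^{m-n}\|M_{n,m}^\top d_n\|^2\le2\beta_n+\beta_{n-1}.$$
The sum of the right side over $n_0<n\le n_1$ is at most $3\|\mathbf b\|^2$. Together with (11), this proves (8). ∎

*Proof of Theorem V.2.* Let $a^2=\max(\sqrt{t/\ell},\,t/(2\ell))$. On the stated support, let $d_n$ be $\pm a$ times the first basis vector, with independent fair private signs. The energy is $\ell a^2$, as claimed.

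The likelihood ratio of the attacked law of $(e,\nu)$ to the unattacked law is
$$\prod_{n=n_0+1}^{n_1}e^{-a^2/2}\cosh(a\nu_{n,1}).$$
Its second moment without attack is $(\cosh a^2)^\ell$. This is at most $e^{t/2}$, because $\log\cosh x\le\min(x,x^2/2)$ for $x\ge0$. By the Cauchy–Schwarz inequality, the detection probability is at most $(e^{-t}e^{t/2})^{1/2}=e^{-t/4}$. ∎

### C. Proof of Theorem IV.4

*Part (a).* Without attack, (T2) and (T3) hold almost surely by Lemma A.2. Test (T1) holds almost surely by (9), (10) and the Borel–Cantelli lemma, applied to the windows $\{0,\dots,i-1\}$ with $t=2\log i$.

Each test compares the energy of a linear image of $(e,\nu)$ up to time $i$ with a deterministic quantity of size $O(i)$. A zero-power change of $\nu$ alters that image by a vector of energy $o(i)$. For (T1), this follows from the operator bound preceding (10). If the test holds, the Cauchy–Schwarz inequality shows that the energy changes by $o(i)$, so the test still holds.

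*Part (b).* Apply (8) to the same windows with $t=2\log i$, and note that $W_0=0$. By the Borel–Cantelli lemma, almost surely,
$$\frac1i\sum_{n<i}d_n^\top W_nd_n\le\frac6i\sum_{n<i}(s_n-\mu_n)+o(1).$$
This proves the first implication.

Now let $\varepsilon=1/j$. Since $W_n\succeq\varepsilon(I-\Pi_n^\varepsilon)$, test (T1) implies
$$\operatorname{pow}\big((I-\Pi^\varepsilon)d\big)=0. \tag{12}$$
Consequently,
$$\operatorname{pow}(Jd)^{1/2}=\operatorname{pow}(J\Pi^\varepsilon d)^{1/2}\le\operatorname{pow}(J\Pi^\varepsilon\nu)^{1/2}+\operatorname{pow}(J\Pi^\varepsilon\nu^0)^{1/2}.$$
Both powers on the right equal $\Delta_\varepsilon(J)$, the first by (T3) and the second by Lemma A.2. Letting $j\to\infty$ proves the second implication.

For the third, (12) and Lemma A.2 give
$$\frac1i\sum_{n<i}\big(\|(I-\Pi_n^\varepsilon)\nu_n\|^2-\operatorname{rank}(I-\Pi_n^\varepsilon)\big)\to0 .$$
Subtracting this from (T2) yields (T3) for $J=I$. The second implication then applies.

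*Part (c).* We first choose a threshold that decreases slowly. Since $\Delta_{1/j}(J)\ge\Delta(J)$, there are integers $0=i_0<i_1<\cdots$ with
$$\frac1{i_j}\sum_{m\le n<i_j}\|J_{n,m}\Pi_m^{1/j}\|_F^2\ge\Delta(J)-\frac1j\qquad(j\ge1).$$
For $i_{j-1}\le m<i_j$, set $\varepsilon_m=1/j$ and $\Pi_m=\Pi_m^{\varepsilon_m}$. Then
$$\limsup_{i\to\infty}\frac1i\sum_{m\le n<i}\|J_{n,m}\Pi_m\|_F^2=\Delta(J). \tag{13}$$
The lower bound in (13) holds along $i=i_j$, because $\Pi_m\succeq\Pi_m^{1/j}$ for $m<i_j$. For the upper bound, fix $\varepsilon>0$. All but finitely many $m$ satisfy $\Pi_m\preceq\Pi_m^\varepsilon$, and each remaining $m$ contributes a bounded amount to the sum. So the left side is at most $\Delta_\varepsilon(J)$ for every $\varepsilon$.

Define the attack by
$$d_n=-2(\Pi_n\nu_n^0+a_n),\qquad a_n=\Pi_n\sum_{m\in\mathcal I_n}M_{n,m}u^0_m .$$
By (6),
$$d_n=-2\Pi_n\Big((H^{-1}y^0)_n-\sum_{m<n-h}M_{n,m}u^0_m\Big),$$
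so the attack is linear and causal.

Next we show that $a$ has zero power. For $m\in\mathcal I_n$, the inequality $\Pi_nW_n\Pi_n\preceq\varepsilon_nI$ and the stability of $M$ give
$$\|\Pi_nM_{n,m}\|\le\min\big((2^{n-m}\varepsilon_n)^{1/2},\ c\theta^{n-m}\big).$$
Dominated convergence over the lag $n-m$ shows that $\sum_{m\in\mathcal I_n}\|\Pi_nM_{n,m}\|\to0$. By (3), $u^0$ is a stable filter of $(e,\nu^0)$, and hence so is $a$. In particular $\mathbb E\|u^0_m\|^2$ is bounded, so $\mathbb E\|a_n\|^2\to0$. Lemma A.2 gives $\operatorname{pow}(a)=0$ almost surely.

The reported innovation is
$$\nu_n=(I-2\Pi_n)\nu^0_n-2a_n .$$
Each $I-2\Pi_n$ is a deterministic orthogonal matrix, so $(e,(I-2\Pi)\nu^0)$ has the same law as $(e,\nu^0)$. It therefore passes any given robust test almost surely, and by robustness so does $(e,\nu)$. Finally, Lemma A.2 and (13) give, almost surely,
$$\operatorname{pow}(Jd)=4\operatorname{pow}(J\Pi\nu^0)=4\Delta(J).\qquad∎$$

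### D. Proof of Theorem IV.3

*Stable open loop.* Here $H$ is a stable filter and $v=Hd$. Theorem IV.4 with $J=H$ shows that $\mathcal P^*=4\Delta(H)$ and that (T1)–(T3) attain this value.

There are constants $c_1,c_2>0$ such that, for all $m<i$ and all $\varepsilon>0$,
$$c_1\operatorname{rank}\Pi_m^\varepsilon\le\|R_m^{1/2}\Pi_m^\varepsilon\|_F^2\le\sum_{n=m}^{i-1}\|H_{n,m}\Pi_m^\varepsilon\|_F^2\le c_2\operatorname{rank}\Pi_m^\varepsilon .$$
Hence $\Delta(H)=0$ if and only if $\Delta(I)=0$. In that case, Theorem IV.4(b) shows that (T1) and (T2) imply $\operatorname{pow}(d)=0$, and so $\operatorname{pow}(v)=0$.

Conversely, $\operatorname{pow}(v)=0$ implies $\operatorname{pow}(d)=0$, because $H^{-1}$ is a stable filter. Then (T1) and (T2) hold by Theorem IV.4(a). This converse does not use the stability of $A_n$.

*Open loop not stable.* For a deterministic sequence $g$, let $\xi_0=0$ and $\xi_{n+1}=A_n\xi_n+g_n$. We claim that some $g$ of zero power has $\operatorname{pow}(\xi)=\infty$.

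Suppose not. The zero-power sequences form a Banach space under the norm
$$\|g\|_*^2=\sup_{i\ge1}\frac1i\sum_{n<i}\|g_n\|^2 .$$
The bounded linear maps $g\mapsto i^{-1/2}(\xi_0,\dots,\xi_{i-1})$ are then pointwise bounded in $i$. The uniform boundedness principle gives a constant $c_0>0$ with
$$\sum_{n<i}\|\xi_n\|^2\le c_0\,i\,\|g\|_*^2\qquad\text{for all }i\text{ and }g.$$

Let $m\ge1$, and let $g$ equal $x$ at time $m-1$ and vanish elsewhere. Then $\|g\|_*^2=\|x\|^2/m$. Taking $i=2m$ gives
$$\sum_{n=m}^{2m-1}\|A_{(n-1,m)}x\|^2\le2c_0\|x\|^2 . \tag{14}$$
For $m\le l\le n\le2m-1$, inequality (14) started at time $l$ gives
$$\|A_{(n-1,m)}x\|^2\le2c_0\|A_{(l-1,m)}x\|^2 .$$
Sum over $l$ and use (14) again to get
$$(n-m+1)\|A_{(n-1,m)}x\|^2\le4c_0^2\|x\|^2 .$$
For a fixed integer $j\ge16c_0^2$, it follows that $\|A_{(m+j-1,m)}\|\le\frac12$ for all $m>j$. Since $A_n$ is bounded, it is stable. This contradiction proves the claim.

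Take such a $g$, and use the deterministic attack $v_n=C_n\xi_n$. Then
$$\xi_{n+1}=F_n\xi_n+G_nv_n+g_n .$$
Because $F_n$ is stable, $\operatorname{pow}(\xi)=\infty$ forces $\operatorname{pow}(v)=\infty$. On the other hand, (2) gives
$$(\xi-\chi)_{n+1}=F_n(\xi-\chi)_n+g_n,\qquad d_n=R_n^{-1/2}C_n(\xi-\chi)_n,$$
so $\operatorname{pow}(d)=0$. The attack passes each robust test almost surely, and $\mathcal P^*=\infty$. ∎

### E. Proof of Theorem IV.5

Appendix D shows that $\operatorname{pow}(v)=0$ implies (T1) and (T2) almost surely. The other direction takes three steps.

*Step 1: condition (7) implies $\limsup_i\frac1i\sum_{n<i}\|W_n\|>0$.*

Substitute $\bar A_k=F_k+G_kC_k+B_kK_k$ into $C_n\bar A_{(n-1,n-\kappa+1)}B_{n-\kappa}$ and expand. In each of the $3^{\kappa-1}$ terms, let $m$ be the largest index at which a factor $B$ occurs. Let $l$ be the smallest index above $m$ at which a factor $C$ occurs. The term then contains the block
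$$C_lF_{(l-1,m+1)}B_m=R_l^{1/2}M_{l,m},$$
and its other factors are bounded.

Since $l-m\le\kappa\le h$, we have $m\in\mathcal I_l$ and $\|M_{l,m}\|^2\le2^\kappa\|W_l\|$. Thus
$$\|C_n\bar A_{(n-1,n-\kappa+1)}B_{n-\kappa}\|\le c\sum_{l=n-\kappa+1}^n\|W_l\|^{1/2}.$$
If the averages of $\|W_l\|$ tended to zero, the Cauchy–Schwarz inequality would contradict (7).

*Step 2: if $\alpha\ne0$, then (T1) fails almost surely.*

Let $\mathcal F_n=\sigma(\vartheta,e,\nu^0_0,\dots,\nu^0_n)$. The true measurement $C_nx_n+z_n$ equals $R_n^{1/2}\nu_n^0$ plus an $\mathcal F_{n-1}$-measurable vector. By (2), $d_n-\alpha\nu^0_n$ is therefore $\mathcal F_{n-1}$-measurable.

Let $o_n$ be a unit eigenvector of $W_n$ for its largest eigenvalue, and let $Z_n$ be the indicator of $|o_n^\top d_n|\ge|\alpha|$. Given $\mathcal F_{n-1}$, the variable $o_n^\top d_n$ is Gaussian with variance $\alpha^2$. Whatever its mean,
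$$\mathbb E[Z_n\mid\mathcal F_{n-1}]\ge p_0:=\mathbb P(\mathcal N(0,1)\ge1)>0 .$$
Also $d_n^\top W_nd_n\ge\alpha^2\|W_n\|Z_n$, and $\|W_n\|$ is bounded. The strong law for bounded martingale differences and Step 1 give, almost surely,
$$\limsup_{i\to\infty}\frac1i\sum_{n<i}d_n^\top W_nd_n\ge\alpha^2p_0\limsup_{i\to\infty}\frac1i\sum_{n<i}\|W_n\|>0 .$$
By Theorem IV.4(b), test (T1) fails.

*Step 3: if $\alpha=0$ and (T2) has positive probability, then $\operatorname{pow}(v)=0$ almost surely.*

The zero-power part of $\phi$ affects neither (T2) nor $\operatorname{pow}(v)$. So assume $v=Ug$, where $U$ is a stable filter and $g$ is a private i.i.d. standard Gaussian sequence. Then $d=Dg$ for the stable filter $D=H^{-1}U$, and
$$\mathbb E\|\nu_n\|^2=r+\sum_{m\le n}\|D_{n,m}\|_F^2 .$$
By Lemma A.2 applied to $\nu$, test (T2) can have positive probability only if
$$\sum_{m\le n<i}\|D_{n,m}\|_F^2=o(i). \tag{15}$$

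Now $U_{n,m}=\sum_{l=m}^nH_{n,l}D_{l,m}$. Fix $k$. Since $A_n$ is bounded, there is $c_k$ with $\|H_{n,l}\|\le c_k$ whenever $n-l\le k$. Use this bound for lags $n-m\le k$, and the stability of $U$ for longer lags:
$$\frac1i\sum_{n<i}\mathbb E\|v_n\|^2=\frac1i\sum_{m\le n<i}\|U_{n,m}\|_F^2\le\frac{(k+1)^2c_k^2}{i}\sum_{m\le l<i}\|D_{l,m}\|_F^2+c\,\theta^{2k}.$$
Here $c$ and $\theta<1$ depend only on $U$. Let $i\to\infty$ using (15), and then let $k\to\infty$. The left side tends to zero, and Lemma A.2 gives $\operatorname{pow}(v)=0$ almost surely. ∎
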